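# What Bernoulli and Gauss Gain by Marginalizing: A Square-Root Law for Arbitrary Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The support of a Bernoulli-Gaussian signal of length $N$ can be estimated by the marginal-MAP, which is the Bayes rule, or by the joint-MAP, which is $\ell_0$-penalized ridge regression. We determine how much can be lost by not marginalizing, with no assumption on the forward operator. If the marginal-MAP has error probability $\delta$ at density $p'\le 1/2$, then a retuned joint-MAP has error probability $O(\delta+1/N)$ at density $(p'/60)^2$, once the signal-to-noise ratio is multiplied by $O(\log N\log(1/p'))$. The exponent 2 is optimal, even for columns of equal norm. For fixed densities $p<p'<1/2$, the joint-MAP error at $p$ is at most $O(\sqrt{\log N/\log\log N})$ times the marginal-MAP error at $p'$, plus $4/N$, and this factor is attained. We also bound the error of each estimator from both sides by a statistic of the singular values of random column submatrices, drawn at the true density and at a larger one. All results concern global minimizers.

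*Keywords:* Bernoulli-Gaussian prior, maximum *a posteriori* estimation, support recovery, correlated operators

*2020 MSC:* 62J07, 62F15

## 1. Introduction

Consider the linear inverse problem

$$\mathbf y=\mathbf H\mathbf x+\mathbf e, \tag{1}$$

with a known operator $\mathbf H\in\mathbb R^{M\times N}$ and noise $\mathbf e\sim\mathcal N(0,\sigma_e^2\mathbf I)$. In the Bernoulli-Gaussian (BG) model, $x_n=q_nr_n$, where $q_n\sim\mathcal B(p)$, $r_n\sim\mathcal N(0,\sigma_r^2)$, and all variables are independent. We call $p$ the density. The object to be recovered is the support $S=\{n:q_n=1\}$.

Two estimators are in common use (Champagnat et al., 1996). The marginal-MAP integrates the amplitudes out and minimizes the probability of returning a wrong support. The joint-MAP maximizes over the amplitudes and leads to $\ell_0$-penalized least squares (Soussen et al., 2011).

Barbault, Kowalski and Soussen (preprint) propose the joint-MAP, with a modified hyper-parameter, as a surrogate for the marginal-MAP. They show that the two criteria agree on orthogonal columns of maximal norm. They characterize global minimizers through the singular values of all $2^N$ column submatrices, and they suggest that marginalization matters most when the columns are highly correlated. How much does it matter for an arbitrary $\mathbf H$?

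To our knowledge, existing theory does not answer this question. Som and Potter (2010) analyze a constrained marginal-MAP under a restricted isometry assumption. The limits found by Reeves and Gastpar (2012), Wu and Verdú (2012) and Tulino et al. (2013) concern random or optimized matrices. Tropp (2008) and Candès and Plan (2009) treat random supports in incoherent dictionaries. For a general fixed matrix, Aeron et al. (2010) give sufficient conditions, while Guo et al. (2020) and Roy et al. (2023) describe best subset selection through a margin minimized over all competing supports. Gao and Aragam (2025) establish minimax optimality over classes of dependent designs. Closest in spirit to our approach is the principle that a linear code which corrects random erasures also corrects random errors (Hązła et al., 2021; Kougang-Yombi and Hązła, 2026).

*Contributions.* In Section 2, we bound the error of both estimators from above and below, for every operator and noise level. The bounds use a sum over the singular values of a random column submatrix. The upper bounds draw this submatrix at a density $p'>p$, with constants depending only on $(p,p')$.

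Section 3 compares the two estimators. Theorem 3.1 is the square-root law. At every sparsity level, and up to a polylogarithmic change in signal-to-noise ratio (SNR), marginalization can raise the recoverable density from $p$ to about $\sqrt p$ and no further. Theorem 3.2 gives the much smaller gain at fixed densities. Section 4 turns the optimality gap of a rounded relaxation into a bound on its support error.

## 2. The error of the two Maxima A Posteriori

### 2.1. Criteria and spectral statistics

We take $\sigma_e=\sigma_r=1$, which amounts to replacing $\mathbf H$ by $(\sigma_r/\sigma_e)\mathbf H$. Multiplying the SNR by $t^2$ then replaces $\mathbf H$ by $t\mathbf H$.

For $T\subset[N]=\{1,\dots,N\}$, let $\mathbf H_T$ gather the columns $\mathbf h_n$, $n\in T$. Put $\Gamma_T=\mathbf I+\mathbf H_T\mathbf H_T^{\top}$ and

$$Q_T(\mathbf y)=\mathbf y^{\top}\Gamma_T^{-1}\mathbf y=\min_{\mathbf v}\ \|\mathbf y-\mathbf H_T\mathbf v\|^2+\|\mathbf v\|^2. \tag{2}$$

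The joint-MAP with hyper-parameter $\kappa$ and the marginal-MAP minimize, respectively,

$$\mathcal J(T)=\tfrac12Q_T(\mathbf y)+\kappa|T|,\qquad \mathcal M(T)=\tfrac12Q_T(\mathbf y)+\tfrac12\log\det\Gamma_T+|T|\log\tfrac{1-p}{p}.$$

Their probabilities of not returning $S$ are denoted by $P_J(p,\kappa;\mathbf H)$ and $P_M(p;\mathbf H)$, with ties broken arbitrarily. We omit $\mathbf H$ when it is clear. Since the marginal-MAP is the Bayes rule, $P_M(p)\le P_J(p,\kappa)$.

Let $\mathcal R(p)$ be the smallest value of $\mathbb E|\hat S\triangle S|$ over all estimators $\hat S$. Let $\mathcal R_{\rm genie}(p)$ be the same quantity when each $q_n$ is estimated with all the other $q_j$ known.

Let $z_1(T)^2,\dots,z_{|T|}(T)^2$ be the eigenvalues of $\mathbf H_T^{\top}\mathbf H_T$, zeros included. For a function $\chi$ and a random support $S$ of density $p$, define

$$X_\chi(T)=\sum_{k=1}^{|T|}\chi\big(z_k(T)^2\big),\qquad \Psi_\chi(p)=\mathbb E\,X_\chi(S),\qquad \Phi_\chi(p)=\mathbb E\min\{1,X_\chi(S)\}.$$

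Both expectations can be estimated by sampling supports and computing singular value decompositions. The relevant functions are

$$\psi(t)=\sqrt{\frac{3+\log(1+t)}{1+t}},\qquad \varphi_\kappa(t)=\frac1{\sqrt{1+t/\kappa}}.$$

### 2.2. Two-sided bounds

**Theorem 2.1** (marginal-MAP). *Let $0<p<p'\le1/2$. There are an absolute constant $c>0$ and a constant $C=C(p,p')$ such that, for all $M$, $N$ and $\mathbf H$,*

$$c\,\Phi_\psi(p)\le P_M(p)\le C\,\Phi_\psi(p'), \tag{3}$$

$$c\,\Psi_\psi(p)\le\mathcal R_{\rm genie}(p)\le\mathcal R(p)\le C\,\Psi_\psi(p'). \tag{4}$$

In particular, $\mathcal R(p)\le (C/c)\,\mathcal R_{\rm genie}(p')$. Up to a constant, finding the whole support is statistically no harder than finding each entry of a slightly denser support when all the others are given. The submatrices may be singular, and their singular values may span any range of scales.

**Theorem 2.2** (joint-MAP). *Let $0<p<p'\le1/2$. There are an absolute constant $c>0$ and constants $C,\eta>0$ depending only on $(p,p')$ such that, for all $M$, $N$, $\mathbf H$ and $\kappa\ge9$,*

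$$c\,\Phi_{\varphi_\kappa}(p)\le P_J(p,\kappa)\le C\,\Phi_{\varphi_\kappa}(p')+4Ne^{-\eta\kappa/12}. \tag{5}$$

*The right-hand side also bounds the probability that the following property fails:*

$$\mathcal J(T)-\mathcal J(S)\ge\eta\kappa\,|T\triangle S|\quad\text{for all }T\subset[N]. \tag{6}$$

*If $p'\ge60\sqrt p$, one can take $C$ absolute and $\eta=1/(5\log(1/p))$.*

The proofs are in Appendix A. For large $z$, we have $\psi(z^2)\sim\sqrt{2\log z}/z$ and $\varphi_\kappa(z^2)\sim\sqrt\kappa/z$. Marginalization thus acts as if each singular direction had its own hyper-parameter, of order $\log z_k$, whereas the joint-MAP uses a single one.

## 3. Joint-MAP vs marginal-MAP

### 3.1. Arbitrary sparsity

In the first comparison, the densities may tend to zero at any rate.

**Theorem 3.1** (square-root law).

*(a) There is an absolute constant $C$ with the following property. Let $N\ge2$, $0<p'\le1/2$, $0<p\le(p'/60)^2$ and $\kappa=120\log(1/p)\log N$. For every $\mathbf H$,*

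$$P_J(p,\kappa;\sqrt\kappa\,\mathbf H)\le C\,P_M(p';\mathbf H)+\frac4N,\qquad P_J(p,\kappa;\mathbf H)\le C\sqrt\kappa\,P_M(p';\mathbf H)+\frac4N.$$

*(b) Let $0<a\le b<2a\le1$. There are $\gamma>0$ and operators $\mathbf H_N$, each with $N$ columns of equal norm, such that as $N\to\infty$,*

$$P_M(N^{-a};\mathbf H_N)\to0,\qquad \inf_{\kappa\in\mathbb R}\ \inf_{1\le t\le\exp(N^\gamma)}P_J(N^{-b},\kappa;t\mathbf H_N)\to1.$$

Suppose that the marginal-MAP recovers supports of expected size $k\le N/2$. By (a), the joint-MAP recovers those of expected size $k^2/(3600N)$ after a polylogarithmic gain in SNR. By (b), for $k=N^{1-a}$ with $0<a\le1/2$, this cannot be improved by any power of $N$, even with the best $\kappa$ and a stretched exponential gain in SNR. The operators in (b) contain a cluster of nearly parallel columns, in agreement with the suggestion of Barbault et al.

### 3.2. Fixed densities

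When the densities do not depend on $N$, any fixed increase in density can replace the square root.

**Theorem 3.2.** *Fix $0<p<p'<1/2$. There are positive constants $c,C,C'$, depending only on $(p,p')$, with the following properties.*

*(a) For $N\ge16$, $\kappa=C'\log N$ and every $\mathbf H$,*

$$P_J(p,\kappa;\mathbf H)\le C\sqrt{\frac{\log N}{\log\log N}}\;P_M(p';\mathbf H)+\frac4N,$$

*and $P_J(p,\kappa;\sqrt\kappa\,\mathbf H)\le C\,P_M(p';\mathbf H)+4/N$.*

*(b) For all large $N$, there is an operator with $N$ columns of equal norm such that*

$$P_M(p')\le C\sqrt{\frac{\log\log N}{\log N}}\qquad\text{and}\qquad\inf_{\kappa\in\mathbb R}P_J(p,\kappa)\ge c.$$

In this regime, no correlation pattern lets the marginal-MAP reach a density unless the joint-MAP, given a factor $O(\log N)$ in SNR, reaches every smaller one.

## 4. Continuous relaxation and rounding

The continuous joint-MAP of Pilanci et al. (2015) and Barbault et al. has the optimal value

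$$\underline{\mathcal J}=\min_{\mathbf u\in[0,1]^N}\ \tfrac12\mathbf y^{\top}\big(\mathbf I+\mathbf H\,\mathrm{Diag}[\mathbf u]\,\mathbf H^{\top}\big)^{-1}\mathbf y+\kappa\sum_nu_n,$$

where $u_n$ stands for $q_n^2$. This is a convex problem. Rounding its solution gives a support whose criterion can be compared with $\underline{\mathcal J}$. Since $\underline{\mathcal J}\le\mathcal J(S)$, property (6) gives the following.

**Corollary 4.1.** *In the setting of Theorem 2.2, outside an event whose probability is at most the right-hand side of (5), every $T\subset[N]$ satisfies*

$$|T\triangle S|\le\frac{\mathcal J(T)-\underline{\mathcal J}}{\eta\kappa}.$$

The bound is uniform in $T$, so it applies to any rounding procedure. It is informative when the observed gap is small.

## 5. Conclusion

For every operator, the errors of the two MAP estimators are controlled by the singular values of random column submatrices. At fixed densities, the retuned joint-MAP is a valid surrogate, at the cost of an arbitrarily small loss in density and a factor $O(\log N)$ in SNR. At polynomially small densities, the worst-case cost is to square the density.

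Two limitations remain. The constants $C(p,p')$ given by the proofs are exponential in a power of $1/(p'-p)$, and no upper bound is claimed at $p'=p$. Also, the results do not provide an efficient way to minimize either criterion.

## Appendix A. Proofs

### Appendix A.1. Spectral lemmas

We use the sprinkling method of random graph theory. A *sprinkle* is a random set containing each index independently with probability $\varepsilon\in(0,1)$, independently of everything else. For sprinkles $R_1,\dots,R_j$, let

$$X^{(j)}_\chi(U)=\mathbb E\,X_\chi(U\cup R_1\cup\dots\cup R_j).$$

Let $\mathbf P_U^\perp$ project onto the orthogonal complement of the span of $\mathbf H_U$. Put $\delta_n(U)=\|\mathbf P_U^\perp\mathbf h_n\|^2$, which decreases as $U$ grows. For $B$ disjoint from $U$, put $\mathbf G_{B|U}=\mathbf H_B^{\top}\mathbf P_U^\perp\mathbf H_B$, and let $\mathbf G_B=\mathbf G_{B|\emptyset}$.

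For any ordering $n_1,\dots,n_d$ of $B$, successive Schur complements give

$$\det(\mathbf I+\mathbf G_{B|U})=\prod_{k=1}^d(1+s_k),\qquad s_k\ge\delta_{n_k}(U\cup\{n_1,\dots,n_{k-1}\}). \tag{A.1}$$

Indeed, $s_k=\min_{\mathbf v}\|\mathbf P_U^\perp(\mathbf h_{n_k}-\sum_{j<k}v_j\mathbf h_{n_j})\|^2+\|\mathbf v\|^2$.

**Lemma A.1.** *Let $\chi:[0,\infty)\to[0,\infty)$ be nonincreasing.*

*(a) $0\le X_\chi(U\cup\{n\})-X_\chi(U)\le\chi(0)$.*

*(b) $\operatorname{tr}\chi(\mathbf G_{B|U})\le X_\chi(U\cup B)$.*

*(c) If $\chi$ is also convex, then $\varepsilon\sum_{n\notin U}\chi(\delta_n(U))\le X_\chi^{(1)}(U)$.*

*Proof.* Part (a) follows from Cauchy interlacing.

For (b), extend $\mathbf v\in\mathbb R^B$ to $\tilde{\mathbf v}=(\mathbf v,-\mathbf H_U^+\mathbf H_B\mathbf v)$. This map is linear, $\|\tilde{\mathbf v}\|\ge\|\mathbf v\|$, and $\tilde{\mathbf v}^{\top}\mathbf G_{B\cup U}\tilde{\mathbf v}=\mathbf v^{\top}\mathbf G_{B|U}\mathbf v$. By the Courant–Fischer theorem, the $j$-th smallest eigenvalue of $\mathbf G_{B|U}$ is at least that of $\mathbf G_{B\cup U}$.

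For (c), take $B=R\setminus U$ for a sprinkle $R$. The diagonal entries of $\mathbf G_{B|U}$ are the $\delta_n(U)$, so convexity gives $\sum_{n\in B}\chi(\delta_n(U))\le\operatorname{tr}\chi(\mathbf G_{B|U})$. Apply (b) and average over $R$. ∎

By (a), $\Psi_\chi$ is nondecreasing, and $\mathbb E\,X^{(j)}_\chi(S)\le\Psi_\chi(p+j\varepsilon)$.

The next lemma is a two-density inequality of the kind found in Talagrand (1995). We prove it by the coupling method of Marton (1986).

**Lemma A.2.** *Let $\chi\ge0$ be nonincreasing with $\chi(0)\le2$, and let $0<p''<p'<1$. Then*

$$\min\{1,\Psi_\chi(p'')\}\le\frac{4p'}{p'-p''}\,\Phi_\chi(p').$$

*Proof.* We may assume $\Phi:=\Phi_\chi(p')\le1/2$. Let $S'$ be a support of density $p'$ conditioned on $X_\chi\le1$, an event of probability at least $1-\Phi$. Then $\mathbb EX_\chi(S')\le2\Phi$, and the relative entropy of the law of $S'$ with respect to the unconditioned law is at most $2\Phi$.

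Let $\mu_n$ be the probability that $n\in S'$ given $S'\cap[n-1]$. By the chain rule, $\sum_n\mathbb E\,\mathrm{kl}(\mu_n,p')\le2\Phi$, where $\mathrm{kl}$ is the binary relative entropy. For $\mu\le p''$,

$$\mathrm{kl}(\mu,p')\ge\frac{(p'-\mu)^2}{2p'}\ge\frac{2(p'-p'')(p''-\mu)}{p'}.$$

Generate $S'$ and a support $S''$ of density $p''$ sequentially from the same uniform variables. Then

$$\mathbb E|S''\setminus S'|=\sum_n\mathbb E(p''-\mu_n)_+\le\frac{p'\Phi}{p'-p''}.$$

Finally, $X_\chi(S'')\le X_\chi(S')+2|S''\setminus S'|$ by Lemma A.1(a). ∎

### Appendix A.2. Lower bounds in Theorems 2.1 and 2.2

Condition on $S$. Let $\mathbf V=(\mathbf I+\mathbf G_S)^{-1}$, $v_n=V_{nn}\in(0,1]$, and $\hat{\mathbf r}=\mathbf V\mathbf H_S^{\top}\mathbf y\sim\mathcal N(0,\mathbf I-\mathbf V)$. Write $\pi(\cdot\mid\mathbf y)$ for the posterior on supports.

Deleting $n$ from $S$ increases $Q_S$ by $\hat r_n^2/v_n$ and multiplies $\det\Gamma_S$ by $v_n$. Hence

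$$\mathcal J(S\setminus\{n\})-\mathcal J(S)=\frac{\hat r_n^2}{2v_n}-\kappa,\qquad \rho_n:=\frac{\pi(S\setminus\{n\}\mid\mathbf y)}{\pi(S\mid\mathbf y)}=\frac{1-p}{p\sqrt{v_n}}\,e^{-\hat r_n^2/(2v_n)}. \tag{A.2}$$

Let $\chi$ be $\psi$ or $\varphi_\kappa$, and put $a_n=\frac12\chi(1/v_n-1)\le\sqrt3/2$. The function $v\mapsto\chi(1/v-1)$ equals $\sqrt{v(3-\log v)}$ or $\sqrt{\kappa v/(1+(\kappa-1)v)}$, and both are concave. Comparing the diagonal of $\mathbf V$ with its eigenvalues gives $\sum_{n\in S}a_n\ge X_\chi(S)/2$. We claim that

$$\mathbb P\big(\exists n\in S:\ \hat r_n^2\le2a_n^2+12v_n\ \big|\ S\big)\ge\tfrac1{10}\min\{1,X_\chi(S)\}. \tag{A.3}$$

Let $\nu$ be the first $n\in S$ with $|r_n|\le a_n$. As $\mathbb P(|r_n|\le a_n)\ge a_n/2$, this index exists with probability at least $1-e^{-X_\chi(S)/4}$. Given $\nu=n$, the amplitudes are independent and symmetric, with second moments at most $1/\mathbb P(|r_1|>\sqrt3/2)<3$.

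Now $\hat{\mathbf r}-\mathbf r_S=-\mathbf V\mathbf r_S+\mathbf V\mathbf H_S^{\top}\mathbf e$, and the last term has covariance $\mathbf V-\mathbf V^2$. Thus

$$\mathbb E[(\hat r_n-r_n)^2\mid\nu=n]\le3(\mathbf V^2)_{nn}+(\mathbf V-\mathbf V^2)_{nn}\le3v_n.$$

By Markov's inequality, $(\hat r_n-r_n)^2\le6v_n$ with conditional probability at least $1/2$. This proves (A.3).

*Joint-MAP.* For $\chi=\varphi_\kappa$ and $\kappa\ge9$, the event in (A.3) gives $\hat r_n^2/v_n\le\kappa/2+12<2\kappa$. By (A.2), $S$ does not minimize $\mathcal J$.

*Marginal-MAP.* For $\chi=\psi$, the event gives $\rho_n\ge e^{-7}$, so $1-\pi(S\mid\mathbf y)\ge(1+e^7)^{-1}$. Moreover,

$$\mathbb E[1-\pi(S\mid\mathbf y)]=1-\mathbb E\sum_T\pi(T\mid\mathbf y)^2\le1-(1-P_M)^2\le2P_M.$$

*Genie.* Let $\beta_n=\mathbb P(q_n=0\mid\mathbf y,(q_j)_{j\ne n})$. The error on $q_n$ is

$$\mathbb E\min\{\beta_n,1-\beta_n\}\ge\mathbb E\,\beta_n(1-\beta_n)=\mathbb E\Big[\mathbb 1_{n\in S}\frac{\rho_n}{1+\rho_n}\Big].$$

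Take $\chi=\psi$. Given $S\ni n$, we have $|\hat r_n|\le a_n$ with probability at least $a_n/2$, and then $\rho_n\ge e^{-7}$. Summing over $n$ completes the proof. ∎

### Appendix A.3. Upper bounds in Theorem 2.1

Here $X=X_\psi$. Let $g(b)=\sqrt{3+b}\,e^{-b/2}$, which is decreasing and convex on $[0,\infty)$. Then $\psi(t)=g(\log(1+t))$ is also decreasing and convex.

Fix $W\subset[N]$. For $U\subset W^c$, $n\notin W\cup U$ and a sprinkle $R$, define

$$b_n(U)=\mathbb E\log\big(1+\delta_n(W\cup U\cup(R\setminus\{n\}))\big),\qquad L_n=b_n(\emptyset)\ge b_n(U).$$

The event $n\notin R$ is independent of $R\setminus\{n\}$. Jensen's inequality and Lemma A.1 therefore give

$$\sum_{n\notin W\cup U}g(b_n(U))\le\frac1{1-\varepsilon}\,\mathbb E\sum_{n\notin W\cup U\cup R}\psi(\delta_n(W\cup U\cup R))\le\frac{X^{(2)}(W)+2|U|}{\varepsilon(1-\varepsilon)}. \tag{A.4}$$

Each chosen column thus makes only boundedly many others cheap to add. This allows a sequential count, in the spirit of Kleitman and Winston (1982).

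**Lemma A.3.** *For every $K>0$, there is $C=C(K,\varepsilon)$ such that*

$$\sum_{A\subset W^c}K^{|A|}\,\frac{\prod_{n\in A}\sqrt{3+L_n}}{\sqrt{\det(\mathbf I+\mathbf G_{A|W})}}\le\exp\big(CX^{(2)}(W)\big).$$

*Proof.* Fix $A$. Let $A^n_t$ keep each element of $A\setminus\{n\}$ independently with probability $t$, and put $\alpha_n(t)=\mathbb E\log(1+\delta_n(W\cup A^n_t))$. Ordering $A$ by independent uniform times and averaging (A.1), we get

$$\log\det(\mathbf I+\mathbf G_{A|W})\ge\sum_{n\in A}\int_0^1\alpha_n(t)\,dt.$$

The set $A_t^n\cup((R\cap A)\setminus\{n\})$ has the law of $A^n_{\varepsilon+(1-\varepsilon)t}$. By monotonicity of $\delta_n$,

$$\alpha_n(\varepsilon+(1-\varepsilon)t)\ge\mathbb E\,b_n(A^n_t).$$

In particular, $\alpha_n(t)\ge\alpha_n(\varepsilon)\ge L_n$ for $t\le\varepsilon$. Splitting the integral at $\varepsilon$ gives

$$\log\det(\mathbf I+\mathbf G_{A|W})\ge\mathbb E\sum_{k=1}^{|A|}\big[\varepsilon L_{n_k}+(1-\varepsilon)b_{n_k}(\{n_1,\dots,n_{k-1}\})\big],$$

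where $(n_k)$ is a uniformly random ordering of $A$. By Jensen's inequality, the term of $A$ in the lemma is at most $\mathbb E\prod_kw_{n_k}(\{n_1,\dots,n_{k-1}\})$, where

$$w_n(U)=K\sqrt{3+L_n}\,\exp\big(-\tfrac12[\varepsilon L_n+(1-\varepsilon)b_n(U)]\big).$$

With $\Delta=L_n-b_n(U)\ge0$, we have both

$$w_n(U)\le Ke^{\Delta/2}g(L_n)\qquad\text{and}\qquad w_n(U)\le K\sqrt{1+\Delta}\,e^{-\varepsilon\Delta/2}g(b_n(U)).$$

Choose $\Delta_0=\Delta_0(K,\varepsilon)$ so that $K\sqrt{1+\Delta}\,e^{-\varepsilon\Delta/2}\le\varepsilon(1-\varepsilon)/4$ for all $\Delta\ge\Delta_0$. Then

$$w_n(U)\le Ke^{\Delta_0/2}g(L_n)+\tfrac14\varepsilon(1-\varepsilon)\,g(b_n(U)).$$

By (A.4), $\sum_{n\notin W\cup U}w_n(U)\le(\beta+|U|)/2$ with $\beta=C(K,\varepsilon)X^{(2)}(W)$. Summing over ordered sequences, last index first, bounds the total by

$$\sum_{d\ge0}\frac{\beta(\beta+1)\cdots(\beta+d-1)}{2^d\,d!}=2^\beta.\qquad∎$$

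Let $f_T$ be the density of $\mathcal N(0,\Gamma_T)$. Suppose that $S$ has any distribution on the subsets of $W$. For $A\subset W^c$, put $\bar f_A=\mathbb E_Sf_{S\cup A}$, so that $\mathbf y$ has density $\bar f_\emptyset$.

**Lemma A.4.** *For $K>0$, let $\Lambda(\mathbf y)=\sum_{A\subset W^c}K^{|A|}\bar f_A(\mathbf y)/\bar f_\emptyset(\mathbf y)$. Then $\mathbb E\log\Lambda\le C(K,\varepsilon)X^{(2)}(W)$.*

*Proof.* Let $\Pi_A$ project onto the span of $\mathbf P_W^\perp\mathbf H_A$, and define

$$F(\mathbf y)=\sum_{A\subset W^c}\exp\Big(\tfrac14\|\Pi_A\mathbf y\|^2-\tfrac12\sum_{n\in A}L_n\Big).$$

Jensen's inequality, applied to $F$ and to $\Lambda/F$, gives

$$\mathbb E\log\Lambda\le\log\mathbb EF+\log\sum_AK^{|A|}\int\frac{\bar f_A}{F}. \tag{A.5}$$

Under $\bar f_\emptyset$ we have $\Pi_A\mathbf y=\Pi_A\mathbf e$. Hence

$$\mathbb EF\le\prod_{n\notin W}(1+\sqrt2e^{-L_n/2})\le\exp\sum_{n\notin W}g(L_n),$$

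and (A.4) bounds the first term of (A.5).

For the second term, list $A=\{n_1,\dots,n_d\}$ by increasing $L_n$ and apply Gram–Schmidt to the vectors $\mathbf P_W^\perp\mathbf h_{n_k}$. Let $\xi_k$ be the coordinate of $\mathbf y$ on the unit vector produced at step $k$, with $\xi_k=0$ if none is produced. Keeping in $F$ only the term of $\{n_1,\dots,n_j\}$ shows that

$$\log F\ge\sum_{k\le j}\big(\tfrac14\xi_k^2-\tfrac12L_{n_k}\big),\qquad j=0,\dots,d.$$

The numbers $\theta_k=1/(3+L_{n_k})$ are nonincreasing. Set $\theta_0=1$ and $\theta_{d+1}=0$, and average these inequalities with weights $\theta_j-\theta_{j+1}$. This yields

$$\log F\ge\tfrac14\sum_k\theta_k\xi_k^2-\tfrac d2.$$

Under $\bar f_A$, the nontrivial $\xi_k$ form a centered Gaussian vector whose covariance has determinant $\det(\mathbf I+\mathbf G_{A|W})$. Bounding its density by its maximum and integrating, we obtain

$$\int\frac{\bar f_A}{F}\le(2e)^{d/2}\,\frac{\prod_{n\in A}\sqrt{3+L_n}}{\sqrt{\det(\mathbf I+\mathbf G_{A|W})}}.$$

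Lemma A.3, with $\sqrt{2e}\,K$ in place of $K$, concludes the proof. ∎

*End of the proof of Theorem 2.1.* Take $\varepsilon=(p'-p)/4$. Draw $T$ from $\pi(\cdot\mid\mathbf y)$, independently of $S$ given $\mathbf y$. Then $(T,\mathbf y)$ and $(S,\mathbf y)$ have the same law (the Nishimori identity).

Let $R$ be a sprinkle and $W=S\cup R$. Given $W$, its elements belong to $S$ independently, with odds $\omega=p/((1-p)\varepsilon)$. Define

$$\ell_U(\mathbf y)=\omega^{|U|}f_U(\mathbf y)\quad(U\subset[N]),\qquad Z=\sum_{U\subset W}\ell_U.$$

The posterior of $S$ given $(\mathbf y,W)$ is $\ell_U/Z$ on the subsets of $W$. Grouping the sets $U$ by $U\setminus W$ gives $\sum_U\ell_Ue^{|U\setminus W|}=Z\Lambda$, where $\Lambda$ is as in Lemma A.4 with $K=e\omega$. By Jensen's inequality,

$$\sum_U\pi(U\mid\mathbf y)\Big[|U\setminus W|+\log\ell_U-\log\pi(U\mid\mathbf y)\Big]\le\log Z+\log\Lambda.$$

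We take expectations and write $\mathrm{Ent}$ for Shannon entropy. Since $\ell_U$ does not depend on $W$, we have $\mathbb E\log\ell_T=\mathbb E\log\ell_S$. Also $\mathbb E\log(Z/\ell_S)=\mathrm{Ent}(S\mid\mathbf y,W)$. As conditioning reduces entropy,

$$\mathbb E|T\setminus W|\le\mathbb E\log\Lambda+\mathrm{Ent}(S\mid\mathbf y,W)-\mathrm{Ent}(S\mid\mathbf y)\le\mathbb E\log\Lambda.$$

By Lemma A.4, applied given $W$, the right-hand side is at most $C\,\Psi_\psi(p+3\varepsilon)$.

The sprinkle is independent of $(S,T)$, so $\mathbb E|T\setminus W|=(1-\varepsilon)\mathbb E|T\setminus S|$. Since $\mathbb E|T|=\mathbb E|S|$, we also have $\mathbb E|T\triangle S|=2\mathbb E|T\setminus S|$. Finally, $T$ is a randomized estimator, so

$$\max\{P_M(p),\mathcal R(p)\}\le\mathbb E|T\triangle S|\le C(p,p')\,\Psi_\psi(p+3\varepsilon).$$

This proves (4). Lemma A.2 with $p''=p+3\varepsilon$ then gives (3). ∎

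### Appendix A.4. Upper bound in Theorem 2.2

We use one of two choices of parameters:

- **Case I** (any $p<p'$): $\varepsilon=(p'-p)/4$ and $\theta=\varepsilon/2$.
- **Case II** ($60\sqrt p\le p'$): $\varepsilon=14\sqrt p$ and $\theta=1/\log(1/p)$.

In both cases, $\theta\le1/2$ and $p+2\varepsilon\le1/2$. For a support $T$, write $A=T\setminus S$ and $B=S\setminus T$. Let $\mathcal E$ be the event that some $T$ satisfies

$$B\ne\emptyset,\qquad|A|\le(1+\theta)|B|,\qquad\|\mathbf P_T^\perp\mathbf H_B\mathbf r_B\|^2\le|B|.$$

**Lemma A.5.** *For every $\mathbf H$, $\mathbb P(\mathcal E)\le C\,\Psi_{\varphi_1}(p+2\varepsilon)$. The constant depends only on $(p,p')$ in Case I, and $C=2$ in Case II.*

*Proof.* In Case II, put $K=x_0=\lambda=1$. In Case I, let $K\ge2$ be chosen below, and put

$$\lambda=(\sqrt2/K)^{\varepsilon/8},\qquad\tau=(1+K^2)^{8/\varepsilon},\qquad x_0=\min\Big\{\frac1K,\frac{\varepsilon}{4\sqrt{1+\tau}}\Big\}.$$

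Write $X=X_{\varphi_1}$ and $Y=X_{\varphi_{K^2}}$. Both functions are convex and decreasing, and $\varphi_1\le\varphi_{K^2}\le K\varphi_1$.

Let $R$ be a sprinkle and $\mathcal G=\{X^{(1)}(S\cup R)\le x_0\}$. By Markov's inequality, $\mathbb P(\mathcal G^c)\le\Psi_{\varphi_1}(p+2\varepsilon)/x_0$. Let $\mathcal E_d$ be the event that $\mathcal E$ has a witness with $|B|=d$. On $\mathcal E_d$, select one as a function of $(S,\mathbf r)$.

*Step 1: properties of a witness.* On $\mathcal E_d\cap\mathcal G$, the set $U=(S\cup R\cup A)\setminus B$ satisfies:

1. $\mathbf r_B^{\top}\mathbf G_{B|U}\mathbf r_B\le d$;
2. $Y^{(1)}(U)\le3d$;
3. in Case I, $\mathbf G_{B|U}$ has at most $(1-\varepsilon/4)d$ eigenvalues below $\tau$.

Property 1 holds because $U\supset T$. Property 2 follows from $Y^{(1)}(U)\le Kx_0+|A|$.

For property 3, take $\chi=\mathbb 1_{[0,\tau)}\le\sqrt{1+\tau}\,\varphi_1$ and another sprinkle $R'$. By Lemma A.1(a,b),

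$$\operatorname{tr}\chi(\mathbf G_{B|U})\le X_\chi(S\cup R\cup A)\le X_\chi(S\cup R\cup R')+|A\setminus R'|.$$

The average of the right-hand side over $R'$ is at most $\varepsilon/4+(1-\varepsilon)(1+\varepsilon/2)d\le(1-\varepsilon/4)d$.

*Step 2: removing $A$.* Given $(S,\mathbf r)$, the set $R\cup A$ has the law of $R$ conditioned on $R\supset A$. That event has probability at least $\varepsilon^{(1+\theta)d}$. Hence

$$\mathbb P(\mathcal E_d\cap\mathcal G)\le\varepsilon^{-(1+\theta)d}\sum_{|B|=d}\mathbb P\big(B\subset S,\text{ and }U=(S\cup R)\setminus B\text{ satisfies 1–3}\big).$$

Let $W=S\cup R$, whose density is at most $1/2$. For $U$ disjoint from $B$,

$$\mathbb P(B\subset S,\ W\setminus B=U)\le(2p)^d\,\mathbb P(W=U).$$

For fixed $B$ and $U$, Markov's inequality applied to $\exp(-\frac12\mathbf r_B^{\top}\mathbf G_{B|U}\mathbf r_B)$ bounds the probability of property 1 by $e^{d/2}\det(\mathbf I+\mathbf G_{B|U})^{-1/2}$. Therefore

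$$\mathbb P(\mathcal E_d\cap\mathcal G)\le\Big(\frac{2\sqrt e\,p}{\varepsilon^{1+\theta}}\Big)^d\,\mathbb E\Big[\mathbb 1_{Y^{(1)}(W)\le3d}\sum_B\det(\mathbf I+\mathbf G_{B|W})^{-1/2}\Big]. \tag{A.6}$$

The sum is over sets $B\subset W^c$ of size $d$, which in Case I must satisfy property 3 with $U=W$.

*Step 3: bounding one determinant.* For each such $B$ and each ordering, the factors in (A.1) satisfy

$$\prod_k\varphi_1(s_k)\le\lambda^d\prod_k\varphi_{K^2}(s_k). \tag{A.7}$$

This is an equality in Case II. In Case I, let $I=\{k:s_k<K^2\}$. Eliminating the indices outside $I$ first can only decrease the factors indexed by $I$. Thus $\prod_{k\in I}(1+s_k)$ is at least the reciprocal of the principal minor of $(\mathbf I+\mathbf G_{B|W})^{-1}$ on $I$. By interlacing, this is at least the product of the $|I|$ smallest eigenvalues of $\mathbf I+\mathbf G_{B|W}$.

If $|I|\ge(1-\varepsilon/8)d$, property 3 makes that product at least $\tau^{\varepsilon d/8}=(1+K^2)^d$, contradicting the definition of $I$. So more than $\varepsilon d/8$ indices have $s_k\ge K^2$. For these, $\varphi_1(s_k)\le(\sqrt2/K)\varphi_{K^2}(s_k)$, which proves (A.7).

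*Step 4: summation.* Average (A.7) over the orderings, use (A.1), and apply Lemma A.1(c) to each index, last first. When $Y^{(1)}(W)\le3d$, this gives

$$\sum_B\det(\mathbf I+\mathbf G_{B|W})^{-1/2}\le\frac{\lambda^d}{d!}\prod_{k=0}^{d-1}\frac{Y^{(1)}(W)+k}{\varepsilon}\le\Big(\frac{4e\lambda}{\varepsilon}\Big)^dK\,X^{(1)}(W).$$

Since $8e^{3/2}<36$, (A.6) becomes

$$\mathbb P(\mathcal E_d\cap\mathcal G)\le\big(36\,\lambda\,p\,\varepsilon^{-2-\theta}\big)^dK\,\Psi_{\varphi_1}(p+2\varepsilon).$$

In Case II, $\varepsilon^{-\theta}\le e$, so the base is at most $36e/196<1/2$. In Case I, choose $K$ large enough to make it at most $1/2$. Summing over $d\ge1$ proves the lemma with $C=K+1/x_0$. ∎

*End of the proof of Theorem 2.2.* Put $\eta=\theta/5$. Condition on $S$ and fix $T\ne S$. Let

$$\mathbf u=\mathbf H_B\mathbf r_B,\qquad\mathbf y_0=\mathbf y-\mathbf u,\qquad D=\mathbf u^{\top}\Gamma_T^{-1}\mathbf u,\qquad\zeta=\frac{\mathbf u^{\top}\Gamma_T^{-1}\mathbf y_0}{\sqrt D},$$

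with $\zeta=0$ if $D=0$. By (2), $D\ge\|\mathbf P_T^\perp\mathbf u\|^2$ and $Q_S(\mathbf y)\le Q_{S\cap T}(\mathbf y_0)+\|\mathbf r_B\|^2$. Expanding $Q_T(\mathbf y_0+\mathbf u)$ gives

$$Q_T(\mathbf y)-Q_S(\mathbf y)\ge\tfrac12D-\Xi_T,\qquad\Xi_T=2\zeta^2+\big[Q_{S\cap T}(\mathbf y_0)-Q_T(\mathbf y_0)\big]+\|\mathbf r_B\|^2.$$

The vector $\mathbf y_0\sim\mathcal N(0,\Gamma_{S\cap T})$ is independent of $\mathbf r_B$, and $\Gamma_{S\cap T}\preceq\Gamma_T$. Given $\mathbf r_B$, the variable $\zeta$ is therefore centered Gaussian with variance at most 1. The bracket is a quadratic form in a standard Gaussian vector, with rank at most $|A|$ and eigenvalues in $[0,1]$.

Hölder's inequality now gives $\mathbb Ee^{\Xi_T/24}\le2^{|T\triangle S|}$. A union bound yields

$$\mathbb P\big(\exists T\ne S:\ \Xi_T>2\eta\kappa|T\triangle S|\big)\le\min\Big\{1,\sum_{j\ge1}\big(2Ne^{-\eta\kappa/12}\big)^j\Big\}\le4Ne^{-\eta\kappa/12}.$$

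Outside this event, any $T$ violating (6) satisfies

$$\tfrac14D+\kappa(1-2\eta)|A|<\kappa(1+2\eta)|B|.$$

As $\eta=\theta/5\le1/10$, this forces $B\ne\emptyset$, $|A|\le(1+\theta)|B|$ and $D\le5\kappa|B|$. So $\mathcal E$ occurs for the operator $\mathbf H/\sqrt{5\kappa}$. By Lemma A.5 and $\varphi_{5\kappa}\le\sqrt5\,\varphi_\kappa$, this has probability at most $\min\{1,\sqrt5\,C\,\Psi_{\varphi_\kappa}(p+2\varepsilon)\}$.

Lemma A.2 with $p''=p+2\varepsilon$ finishes the proof. In Case II, $p''\le29\sqrt p\le p'/2$, so the constant in that lemma is at most 8. ∎

### Appendix A.5. Proof of Theorems 3.1(a) and 3.2(a)

Take $\kappa=(24/\eta)\log N$, so that the last term of (5) equals $4/N$. For all $t\ge0$,

$$\varphi_\kappa(\kappa t)\le\psi(t),\qquad\varphi_\kappa(t)\le\sqrt{2\kappa/\log\kappa}\;\psi(t).$$

The first inequality is immediate. For the second, use $\varphi_\kappa\le1$ and $\psi(t)\ge\psi(\kappa)$ when $t\le\kappa$, and $\varphi_\kappa(t)^2\le\kappa/(1+t)$ when $t\ge\kappa$.

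Insert these inequalities in (5), for $\sqrt\kappa\,\mathbf H$ and for $\mathbf H$ respectively. Appendix A.2, which holds at any density at most $1/2$, gives $\Phi_\psi(p')\le P_M(p';\mathbf H)/c$. Case II then yields Theorem 3.1(a), and Case I yields Theorem 3.2(a). ∎

## Appendix B. Joint and marginal-MAP in the extremal cases

### Appendix B.1. Proof of Theorem 3.1(b)

Choose $b<\beta<2a$, and put

$$m=\lfloor N^\beta\rfloor,\qquad\ell=\lfloor N^{(\beta-b)/3}\rfloor,\qquad\gamma=(\beta-b)/4,\qquad s=N^{-4}.$$

For large $N$ we have $m\le N/2$. Let $\mathbf f_0,\dots,\mathbf f_{N-m}$ be orthonormal. The operator $\mathbf H_N$ is $N^8$ times the matrix with unit columns

$$\mathbf f_i\quad(1\le i\le N-m),\qquad\mathbf g_i=\sqrt{1-s^2}\,\mathbf f_0+s\,\mathbf f_i\quad(1\le i\le m).$$

Call $\mathbf f_i$ and $\mathbf g_i$ partners. At any density at most $N^{-a}$, the probability that two partners are both active is at most $mN^{-2a}\to0$.

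*Marginal-MAP.* With probability tending to 1, no two partners are active, all $|r_n|$ lie in $[N^{-3/2},\log N]$, and all noise coordinates are at most $\log N$ in absolute value. For $i\ge1$, the number $N^{-8}|\langle\mathbf y,\mathbf f_i\rangle|$ is then

- above $N^{-3}$ if $\mathbf f_i$ is active,
- between $N^{-7}$ and $N^{-3}$ if $\mathbf g_i$ is active,
- below $N^{-7}$ otherwise.

This rule recovers $S$, so $P_M(N^{-a};\mathbf H_N)\to0$.

*Joint-MAP.* We need a weak form of a known fact on random subset sums (see Lueker, 1998). For $\ell$ independent standard Gaussian variables, let $Z$ count the nonempty subsets whose sum is at most $2^{-\ell}$ in absolute value. Then $1/(6\sqrt\ell)\le\mathbb EZ\le1$.

The covariance determinant of two distinct nonempty subset sums is a positive integer. Their joint density is thus at most $1/(2\pi)$, and $\mathbb EZ(Z-1)\le1$. Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/(72\ell)$.

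Now take density $N^{-b}$ and the operator $t\mathbf H_N$, with $1\le t\le\exp(N^\gamma)$. With probability tending to 1, $S$ contains no two partners and at least $mN^{-b}/2$ columns $\mathbf g_i$. Condition on such an $S$.

Then $\mathbf G_S\succeq N^8\mathbf I$, so $\mathbf V=(\mathbf I+\mathbf G_S)^{-1}\preceq N^{-8}\mathbf I$. The minimizer in (2) is $\hat{\mathbf r}\sim\mathcal N(0,\mathbf I-\mathbf V)$. By Pinsker's inequality, its law is within $o(1)$ of the standard Gaussian law in total variation, uniformly in $t$.

Split the active columns $\mathbf g_i$ into groups of size $\ell$. Since $mN^{-b}/\ell^2\to\infty$, with probability tending to 1 there is a nonempty set $B$ of them with

$$\Big|\sum_{n\in B}\hat r_n\Big|\le2^{-\ell}.$$

With probability tending to 1, we also have $\min_n|\hat r_n|\ge N^{-2}$. The residual $\Gamma_S^{-1}\mathbf y$ has covariance at most $\mathbf I$, so its coordinate on $\mathbf f_0$ is at most $N$ in absolute value with probability tending to 1.

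Form $T$ by replacing each column of $B$ by its partner, and give that partner the coefficient $s\hat r_n$. Then $|T|=|S|$. The fitted vector changes only along $\mathbf f_0$, by at most $\zeta=N^8\exp(N^\gamma)2^{-\ell}$, which decays faster than any power of $N$. By (2),

$$Q_T(\mathbf y)-Q_S(\mathbf y)\le2N\zeta+\zeta^2-(1-s^2)N^{-4}<0.$$

So $S$ does not minimize $\mathcal J$ for any $\kappa$. All the estimates are uniform in $t$. ∎

### Appendix B.2. Proof of Theorem 3.2(b)

Take $N$ columns of norm $N^2$, mutually orthogonal except that $\langle\mathbf h_1,\mathbf h_2\rangle=N^4-\log N$. The Gram matrix has one eigenvalue equal to $\log N$, and all the others are at least $N^4$. By Lemma A.1(a), every $U$ satisfies

$$X_\psi(U)\le\psi(\log N)+N\psi(N^4)=O\big(\sqrt{\log\log N/\log N}\big).$$

Theorem 2.1, applied to the densities $p'<1/2$, gives the bound on $P_M(p')$.

Suppose that $\kappa\ge\frac12\log N$. With probability $p^2$, both indices 1 and 2 are active, and then $X_{\varphi_\kappa}(S)\ge\varphi_\kappa(\log N)\ge3^{-1/2}$. For large $N$, the lower bound in (5) gives $P_J(p,\kappa)\ge c\,p^2/\sqrt3$.

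Suppose instead that $\kappa<\frac12\log N$. For $n\ge3$, the variables $\xi_n=\langle\mathbf e,\mathbf h_n\rangle/N^2$ are independent and standard Gaussian. With probability tending to 1, some inactive $n\ge3$ has $\xi_n^2>\frac32\log N$. Adding it to $S$ changes $\mathcal J$ by

$$\kappa-\frac{N^4\xi_n^2}{2(1+N^4)}<0,$$

so the joint-MAP fails. ∎

## References

Aeron, S., Saligrama, V., Zhao, M., 2010. Information theoretic bounds for compressed sensing. IEEE Trans. Inf. Theory 56, 5111–5130.

Barbault, P., Kowalski, M., Soussen, C. Bernoulli and Gauss take a look at the MAP. Preprint.

Candès, E.J., Plan, Y., 2009. Near-ideal model selection by $\ell_1$ minimization. Ann. Statist. 37, 2145–2177.

Champagnat, F., Goussard, Y., Idier, J., 1996. Unsupervised deconvolution of sparse spike trains using stochastic approximation. IEEE Trans. Signal Process. 44, 2988–2998.

Gao, M., Aragam, B., 2025. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

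Guo, Y., Zhu, Z., Fan, J., 2020. Best subset selection is robust against design dependence. arXiv:2007.01478.

Hązła, J., Samorodnitsky, A., Sberlo, O., 2021. On codes decoding a constant fraction of errors on the BSC, in: Proc. ACM STOC.

Kleitman, D.J., Winston, K.J., 1982. On the number of graphs without 4-cycles. Discrete Math. 41, 167–172.

Kougang-Yombi, D., Hązła, J., 2026. Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance. arXiv:2604.02994.

Lueker, G.S., 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Struct. Algorithms 12, 51–62.

Marton, K., 1986. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory 32, 445–446.

Pilanci, M., Wainwright, M.J., El Ghaoui, L., 2015. Sparse learning via Boolean relaxations. Math. Program. 151, 63–87.

Reeves, G., Gastpar, M., 2012. The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing. IEEE Trans. Inf. Theory 58, 3065–3092.

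Roy, S., Tewari, A., Zhu, Z., 2023. Understanding best subset selection: A tale of two c(omplex)ities. arXiv:2301.06259.

Som, S., Potter, L.C., 2010. Sparsity pattern recovery in Bernoulli-Gaussian signal model. arXiv:1004.4044.

Soussen, C., Idier, J., Brie, D., Duan, J., 2011. From Bernoulli-Gaussian deconvolution to sparse signal restoration. IEEE Trans. Signal Process. 59, 4572–4584.

Talagrand, M., 1995. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS 81, 73–205.

Tropp, J.A., 2008. On the conditioning of random subdictionaries. Appl. Comput. Harmon. Anal. 25, 1–24.

Tulino, A., Caire, G., Verdú, S., Shamai, S., 2013. Support recovery with sparsely sampled free random matrices. IEEE Trans. Inf. Theory 59, 4243–4271.

Wu, Y., Verdú, S., 2012. Optimal phase transitions in compressed sensing. IEEE Trans. Inf. Theory 58, 6241–6263.
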